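# When does Stochastic Gradient relapse? Exact regret exponents for bandits with any number of optimal arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Stochastic Gradient Bandit* (SGB) policy has logarithmic regret for small constant learning rates, and can have polynomial regret for larger ones. We determine the growth exponent of its regret instance by instance, for any number $K$ of arms and any number $m$ of optimal arms, under two mild conditions. Below an explicit critical rate $\eta_c$ the regret is $\frac{K-m}{K\eta}\log T+\mathcal O(\log\log T)$. From $\eta_c$ on it is $T^{1-\eta_c/\eta+o(1)}$, and we also find the tail exponent of its distribution. The critical rate is the smaller of two thresholds. One corresponds to a *trap*, in which all optimal arms are unlucky from the start. The other corresponds to a *relapse*, in which the policy settles on an optimal arm and later loses it. Because of relapses, adding an optimal arm to an instance can turn logarithmic regret into polynomial regret.

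## 1 Introduction

We consider $K\ge2$ arms with reward distributions $\nu_1,\dots,\nu_K$ on $[-1,1]$ and means $\mu_1,\dots,\mu_K$. In round $t$ the learner draws an arm $A_t$ from a distribution $p_t$ and observes $r_t\sim\nu_{A_t}$. Let $\mu_\star=\max_k\mu_k$ and $\Delta_k=\mu_\star-\mu_k$. The set of optimal arms is $O=\{k:\Delta_k=0\}$, of size $m<K$. The regret is

$$\mathcal R_T=\mathbb E\Big[\sum_{t\le T}\rho_t\Big]=\sum_{j\notin O}\Delta_j\,\mathbb E[N_j(T)],\qquad \rho_t=\sum_kp_{k,t}\Delta_k,$$

where $N_j(T)$ counts the pulls of arm $j$.

**Notation** We write $p_{\star,t}=\sum_{i\in O}p_{i,t}$, and $\mathbb E_t$ for expectation given the first $t-1$ rounds. Minima and maxima are $\wedge$ and $\vee$, applied to vectors coordinatewise. $\mathrm{Rad}(\mu)$ is the law on $\{-1,1\}$ with mean $\mu$, and $\delta_\mu$ is the point mass at $\mu$. Constants $c,C>0$ may change from line to line. They may depend on the instance, the learning rate and fixed auxiliary parameters, but never on the horizon or on the scale $n$ introduced in Section 3.

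### 1.1 Motivation and related work

SGB [13] is softmax policy gradient in its simplest setting. Mei et al. [2, 3] proved that it converges almost surely, first for small and then for all constant learning rates $\eta$. Robertson et al. [4] removed the assumption that the means are distinct.

Baudry et al. [1] showed that the regret nevertheless depends sharply on $\eta$. For two arms with gap $\Delta$, they prove logarithmic regret for $\eta\le\Delta-\mathcal O(\Delta^2)$, and a polynomial lower bound on one instance for $\eta\ge\Delta+\mathcal O(\Delta^2)$. For $K$ arms they treat equal gaps and conjecture a threshold near $2\Delta/K$.

Lattimore [5, 6] studied a diffusion approximation and then the algorithm itself. Allowing several optimal arms, he obtains regret $\mathcal O(K\log K\log T/\eta)$ for a horizon-dependent rate $\eta=\mathcal O(\Delta_{\min}^2/(\Delta_{\max}\log T))$. Jia and Ouyang [7] obtain logarithmic regret for horizon-free rates of order $1/K$, in continuous and discrete time. Their diffusion bound assumes a unique optimal arm, recovers the scale $2\Delta/K$, and has leading term $\frac{K-1}{\eta}\log T$.

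These works do not identify the threshold of a general instance, or the growth of the regret above it. Ties between optimal arms turn out to change the answer to both questions.

### 1.2 The Stochastic Gradient Bandit policy

Starting from the zero vector, SGB sets

$$p_{k,t}=\frac{e^{\theta_{k,t}}}{Z_t},\quad Z_t=\sum_ke^{\theta_{k,t}},\qquad\theta_{t+1}=\theta_t+\xi_t,\quad\xi_{k,t}=\eta r_t\big(\mathbb 1(A_t=k)-p_{k,t}\big).$$

Hence $|\xi_{k,t}|\le\eta$, and

$$\sum_k\theta_{k,t}=0,\qquad\mathbb E_t|\xi_{k,t}|\le2\eta p_{k,t},\qquad\mathbb E_t[\xi_{k,t}]=\eta p_{k,t}(\rho_t-\Delta_k).\tag{1}$$

Summing the last identity gives an arm-wise form of the regret decomposition of [1]:

$$\Delta_j\,\mathbb E[N_j(T)]=\frac{\mathbb E[-\theta_{j,T+1}]}{\eta}+\mathbb E\sum_{t\le T}p_{j,t}\rho_t,\qquad 0\le p_{j,t}\rho_t\le2(1-p_{\star,t})^2\quad(j\notin O).\tag{2}$$

### 1.3 Outline and contributions

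Section 2 states the main theorem, which Table 1 summarizes. Section 3 deduces it from matching upper and lower bounds on the probability of a failure. The appendices prove these bounds.

| | $\eta<\eta_c$ | $\eta=\eta_c$ | $\eta>\eta_c$ |
|---|---|---|---|
| $\mathcal R_T$ | $\frac{K-m}{K\eta}\log T+\mathcal O(\log\log T)$ | $T^{o(1)}$ | $T^{1-\eta_c/\eta+o(1)}$ |

Table 1: Regret of SGB on a fixed instance, under (A1) and (A2) below.

The proofs borrow several classical ideas: adjustment coefficients and exponential tilting from ruin theory [10], the continuous-time embedding of urn schemes [12], Lamperti's self-similar processes [9], and the Lovász extension of a set function [11]. The estimates we need are all proved here.

## 2 Characterizing the regret regimes

For $i\in O$ and $j\notin O$, define

$$\lambda_{ij}=\sup\{\lambda\ge0:\mathbb E_{\nu_i}[e^{-\lambda r}]\le1-\lambda\mu_j\},\qquad\kappa_j=\sup\{\lambda\ge0:\mathbb E_{\nu_j}[e^{\lambda r}]\le1+\lambda\mu_\star\}.$$

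Both lie in $(0,\infty]$. The first measures how hard it is for arm $i$ to lose ground while $j$ dominates. The second measures how hard it is for arm $j$ to gain ground while optimal arms dominate. Set

$$\eta_{\rm trap}=\min_{j\notin O}\frac1K\sum_{i\in O}\lambda_{ij},\qquad\eta_{\rm rel}=\min_{i\in O,\,j\notin O}\frac{\lambda_{ij}+\kappa_j}2,\qquad\eta_c=\eta_{\rm trap}\wedge\eta_{\rm rel}.$$

We use two conditions.

- **(A1)** If some arm has distribution $\delta_0$, then no other arm has mean $0$.
- **(A2)** At least one of the following holds: $\mu_\star\ge0$, or $m=1$, or $\eta\le1/3$.

**Theorem 1** (Regret regimes). *Assume (A1) and (A2).*

*(a) If $0<\eta<\eta_c$, then $\mathbb E[N_j(T)]=\frac{\log T}{K\eta\Delta_j}+\mathcal O(\log\log T)$ for every $j\notin O$. Hence*
$$\mathcal R_T=\frac{K-m}{K\eta}\log T+\mathcal O(\log\log T).$$

*(b) If $\eta\ge\eta_c$, then $\mathcal R_T=T^{1-\eta_c/\eta+o(1)}$. Moreover, for every $x\in(0,1)$,*
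$$\mathbb P\Big(\sum_{t\le T}\rho_t\ge T^x\Big)=T^{-x\eta_c/\eta+o(1)}.$$
*The lower bounds in (b) need only (A1).*

**An extra optimal arm can hurt** If $m=1$, then $\eta_c=\eta_{\rm trap}$. With ties this can fail. Take one arm $\delta_\Delta$, with $\Delta\in(0,1)$, and any positive number of arms $\mathrm{Rad}(0)$. Then $\eta_c=\infty$, so the regret is logarithmic at every learning rate.

Now add a second optimal arm $\mathrm{Rad}(\Delta)$. We still have $\eta_{\rm trap}=\infty$, but
$$\eta_c=\eta_{\rm rel}=\frac12\Big(\log\frac{1+\Delta}{1-\Delta}+\kappa\Big)=2\Delta+\mathcal O(\Delta^3),\qquad\text{where }\kappa>0\text{ solves }\cosh\kappa=1+\kappa\Delta.$$
Above this rate, which does not depend on $K$, the regret is polynomial. The noisy optimal arm suppresses the safe one, and is later overtaken by a suboptimal arm.

**Corollary 1** (Worst case with $m$ optimal arms). *For $\Delta\in(0,1)$, let $\lambda(\Delta)=2\Delta-\frac43\Delta^2+\mathcal O(\Delta^3)$ be the positive root of $e^\lambda-1-\lambda=\Delta\sinh\lambda$. Among instances satisfying (A1), with $K$ arms, $m$ optimal arms and all positive gaps at least $\Delta$, the minimum of $\eta_c$ is $m\lambda(\Delta)/K$.*

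*Proof.* By convexity, $\mathbb E_{\nu_k}[e^{\pm\lambda r}]\le\cosh\lambda\pm\mu_k\sinh\lambda$. Using $\mu_j\le\mu_\star-\Delta$ and then $\mu_\star\ge\Delta-1$,
$$\mathbb E_{\nu_i}[e^{-\lambda r}]-1+\lambda\mu_j\le\cosh\lambda-1-\mu_\star(\sinh\lambda-\lambda)-\lambda\Delta\le e^\lambda-1-\lambda-\Delta\sinh\lambda .$$
Thus $\lambda_{ij}\ge\lambda(\Delta)$. In the same way $\mu_j\le1-\Delta$ gives $\kappa_j\ge\lambda(\Delta)$. The minimum is attained with optimal arms $\mathrm{Rad}(\Delta-1)$ and suboptimal arms $\delta_{-1}$. $\square$

If $\Delta\le1/6$, then $\lambda(\Delta)\le2\Delta\le1/3$, so (A2) holds automatically below this threshold.

**Comparison with existing results** Theorem 1 of [1] covers two arms under the condition $e^{2\eta}-1-2\eta<2\eta\Delta$, which implies $\eta<\eta_c$. Part (a) extends its logarithmic bound to the whole range $\eta<\eta_c$ and to all $K$ and $m$, with a matching lower bound. In this range it also proves the equal sharing of regret predicted in Conjecture 3 of [1]. Part (b) shows that the exponent in Theorem 2 of [1] is exact for $K=2$. It also proves their Conjecture 2, whose instance has $\eta_c=\frac1K\log\frac{1+\Delta}{1-\Delta}$. The tail estimate is a counterpart for SGB of the polynomial regret tails studied by Fan and Glynn [8].

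**Scope** Unlike the upper bounds of [1, 6, 7], our results are asymptotic in $T$. At $\eta=\eta_c$ we prove only $T^{o(1)}$. Arms that always pay zero keep equal parameters forever, and our argument does not cover such ties. In particular, (A1) excludes the instance of [1, Theorem 2] when $K\ge3$. Condition (A2) always holds for rewards in $[0,1]$, and is used only in Lemma 9.

## 3 Tools for bounding the regret

The *leader* is the arm with the largest parameter, with ties broken by index. The other arms are *followers*. The *front* $b_t$ is the largest follower parameter, the *lead* is $g_t=\max_k\theta_{k,t}-b_t$, and $q_t=1-\max_kp_{k,t}$. For a vector $\theta$ with zero sum, define

$$M(\theta,h)=\sum_k(\theta_k-h)_+=-\sum_k\theta_k\wedge h,\qquad\ell(\theta)=\max_{i\in O}\theta_i\wedge\max_{j\notin O}\theta_j,\qquad X(\theta)=M(\theta,\ell(\theta)).$$

Write $\ell_t$ and $X_t$ for their values at $\theta_t$. Then $\ell_t\le b_t$ and $g_t=M(\theta_t,b_t)\le X_t$. Of the two groups $O$ and $O^c$, the one without the leader has probability at most $Ke^{-X_t/K}$. The process $X_t$ has bounded increments, and the leader cannot change group while $X_t$ is large.

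We work at a large scale $n$, to be thought of as $\log T$. The *box* is the set of zero-sum vectors with $\|\theta\|_\infty\le10Kn$, and $\tau$ is its exit time. We write $a\approx a'$ if $|a-a'|\le Cn^{2/3}$. An event is *negligible* if its probability is $o(e^{-An})$ for every $A$. This convention and all $o(n)$ terms are uniform over starting points in the box.

**Lemma 1** (Good event). *From any start in the box, $\mathbb E\sum_{t<\tau}q_t\le Cn^2$. There is an event $\mathcal G$ with negligible complement on which $\sum_{t<\tau}q_t\le n^4$ and the following hold.*

- **(T)** *For every $x$, at most $Kn^4e^x$ rounds $t<\tau$ have $g_t\le x$.*
- **(F)** *If $b_t\ge h$ for all $t\in[s,s')$, with $s'\le\tau$, then $\theta_{s'}\wedge h\approx\theta_s\wedge h$. In particular $M(\theta_{s'},h)\approx M(\theta_s,h)$.*

Property (F) says that parameters below the front are frozen.

**Lemma 2** (Size of the parameters). *From the zero start, $\mathbb P(\tau\le e^n)\le Ce^{-9n}$ and $\mathbb E\sum_{t\le T}q_t=\mathcal O(\log^2T)$. Moreover,*
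$$\mathbb E\big[\max_k(-\theta_{k,t})\big]\le\tfrac1K\log T+\mathcal O(\log\log T)\qquad\text{for all }t\le T+1 .$$

**Lemma 3** (Returns are rare). *There is $\beta>0$ such that, for large $n$ and from any state with an optimal leader and $X\ge3n/4$, the probability that $X$ falls below $n/2$ before $\tau$ is at most $e^{-\beta n}$.*

These lemmas are proved in Appendix A. The next two propositions, both for the zero start, carry the main work.

**Proposition 1** (Failure probability, lower bound). *Assume (A1) and $\eta_c<\infty$, and let $\delta\in(0,1)$. With probability at least $e^{-(\eta_c/\eta+2\delta)n-o(n)}$, the sum of $\rho_t$ over the first $e^{n+o(n)}$ rounds is at least $ce^{(1-\delta)n}$.*

*Proof sketch.* A lead of $n$ lasts about $e^n$ rounds. In a trap, a suboptimal arm leads while every follower sinks to $-n/K$. This has probability about $e^{-n\eta_{\rm trap}/\eta}$. In a relapse, an optimal arm $i$ first leads, and the followers sink at almost no cost. Then one suboptimal arm $j$ climbs by $n/2$ and overtakes $i$, which falls by a further $n/2$. The other optimal arms stay frozen, so the probability is about $e^{-n\eta_{\rm rel}/\eta}$. Appendix B gives the proof.

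**Proposition 2** (Failure probability, upper bound). *Assume (A1) and (A2). There is $\alpha_0\in(1,2]$ such that, for $0<\alpha<\alpha_0\wedge(\eta_c/\eta)$ and uniformly in $x\in[0,n]$,*
$$\mathbb P(\exists t<\tau:\text{the leader is suboptimal and }X_t\ge x)\le e^{-\alpha x+o(n)}.$$

*Proof sketch.* We build a potential whose increase by $y$ has probability at most $e^{-y+o(n)}$. The difficulty is that several followers climbing together each have less distance to cover. We show that they pay an extra cost for arriving at the same time. Appendices C and D give the proof.

*Proof of Theorem 1.* Group the rounds $t\le e^n$ with a suboptimal leader according to the unit interval $[x,x+1)$ containing $X_t\wedge n$. On $\mathcal G\cap\{\tau>e^n\}$, such a group has at most $Kn^4e^{x+1}$ rounds. It is empty unless the event of Proposition 2 occurs. So for $x_0\in[0,n]$,

$$\mathbb E\,\#\{t\le e^n:\text{suboptimal leader},\ X_t\ge x_0\}\le\max_{x\in[x_0,n]}e^{(1-\alpha)x+o(n)}.\tag{3}$$

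*Part (b).* Take $n=\log T$. When the leader is optimal, $\rho_t\le2q_t$. Lemma 2 and (3), with $\alpha\uparrow\eta_c/\eta$, give the upper bound on $\mathcal R_T$. On $\mathcal G\cap\{\tau>T\}$, the event $\sum_{t\le T}\rho_t\ge T^x$ forces, by (T), a round with a suboptimal leader and $g_t\ge xn-o(n)$. Proposition 2 then gives the upper tail bound. The two lower bounds follow from Proposition 1 with $n=(1-\delta)\log T$ and $n=(1+2\delta)x\log T$ respectively, letting $\delta\downarrow0$.

*Part (a).* Now we may take $\alpha>1$. We first show that
$$\mathbb E\sum_{t\ge1}(1-p_{\star,t})^2<\infty.\tag{4}$$
Fix $0<\delta<\beta\wedge\frac12$ and consider the rounds $t\in(e^{n-1},e^n]$, for a large integer $n$. The complement of $\mathcal G\cap\{\tau>e^n\}$ contributes at most $Ce^{-8n}$. On that event there are three kinds of rounds.

1. The leader is optimal and $X_t\ge\delta n$. Then $(1-p_{\star,t})^2\le Ke^{-\delta n/K}q_t$, which sums to at most $Kn^4e^{-\delta n/K}$.
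2. The leader is suboptimal and $X_t\ge\delta n$. By (3) these contribute at most $e^{-(\alpha-1)\delta n+o(n)}$ in expectation.
3. $X_t<\delta n$. There are at most $Kn^4e^{\delta n}$ such rounds. By (T), $X$ first reaches $3n/4$ before round $e^{n-1}$. So a round of this kind exists with probability at most $e^{-3n/4+o(n)}+e^{-\beta n}$, by Proposition 2 and Lemma 3.

Each contribution is summable in $n$, which proves (4).

By (2), $\Delta_j\mathbb E[N_j(T)]=\mathbb E[-\theta_{j,T+1}]/\eta+\mathcal O(1)$, and Lemma 2 gives the upper bound. For the lower bound, Jensen's inequality gives
$$\frac1T\sum_{t\le T}\mathbb E[-\log p_{j,t}]\ge\log\frac T{\mathbb E[N_j(T)]}\ge\log T-\mathcal O(\log\log T).$$
By the zero sum, $-\log p_{j,t}\le\log K+(K-1)\max_k(-\theta_{k,t})-\theta_{j,t}$. Lemma 2 therefore yields a round $t\le T$ with $\mathbb E[-\theta_{j,t}]\ge\frac1K\log T-\mathcal O(\log\log T)$. Apply (2) at horizon $t-1$ and use that $N_j$ is nondecreasing. $\square$

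## 4 Conclusion

The regret exponent of SGB is set by the cheaper of two failures: a trap involving all optimal arms, and a relapse involving a single pair of arms. More optimal arms raise the worst-case critical rate to about $2m\Delta/K$, yet on a given instance they can lower it. We leave open the exact order at $\eta=\eta_c$, ties involving $\delta_0$, and the upper bounds when $m\ge2$, $\mu_\star<0$ and $\eta>1/3$ all hold.

# A Supporting results for Section 3

Define $\psi_k(w,\mu)=\mathbb E_{\nu_k}[e^{\eta wr}]-1-\eta w\mu$. It is convex in $w$ and vanishes at $w=0$. For $a>0$, $i\in O$ and $j\notin O$, convexity gives:

- $\psi_i(-a,\mu_j)$ is negative if $\eta a<\lambda_{ij}$, and positive if $\eta a>\lambda_{ij}$.
- $\psi_j(a,\mu_\star)$ is negative if $\eta a<\kappa_j$, and positive if $\eta a>\kappa_j$.

Also, by (A1), $\psi_k(-a,\mu_l)>0$ whenever $k\ne l$ and $\mu_k\le\mu_l$.

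**Lemma 4** (One step). *Let a set $F$ of arms have total probability $q\le1/2$, and put $\bar\mu=\sum_{k\notin F}p_k\mu_k/(1-q)$. For fixed $w$ supported in $F$, $k\in F$ and $a\in\mathbb R$,*
$$\mathbb E_t\big[e^{\langle w,\xi\rangle}(e^{a\xi_k}-1)\big]=p_k\big(\psi_k(w_k+a,\bar\mu)-\psi_k(w_k,\bar\mu)+\mathcal O(q)\big).$$
*Consequently $\mathbb E_t[e^{\langle w,\xi\rangle}]=1+\sum_{k:w_k\ne0}p_k(\psi_k(w_k,\bar\mu)+\mathcal O(q))$.*

*Proof.* If $A_t=k$, then $\langle w,\xi\rangle=\eta rw_k+\mathcal O(q)$ and $\xi_k=\eta r+\mathcal O(q)$. The case $A_t\in F\setminus\{k\}$ has probability at most $q$ and gives $\xi_k=\mathcal O(p_k)$. If $A_t\notin F$, then $\langle w,\xi\rangle=\mathcal O(q)$ and $e^{a\xi_k}-1=-a\eta rp_k+\mathcal O(p_k^2)$. Adding the three cases gives the first formula. The second follows by switching on the coordinates of $w$ one at a time. $\square$

*Proof of Lemma 1.* Let $v=\sum_{k<l}p_kp_l(\mu_k-\mu_l)^2$. The drift of $\langle\mu,\theta\rangle$ is $\eta v$. In the box, the drift of $\|\theta\|_2^2$ is
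$$2\eta\sum_{k<l}p_kp_l(\theta_k-\theta_l)(\mu_k-\mu_l)+\mathbb E_t\|\xi\|_2^2\ge-Cnv+\eta^2\sum_k\mathbb E_{\nu_k}[r^2]\,p_k(1-p_k)^2.$$
The top follower $k$ has $q_t/K\le p_k\le1/2$. If $\nu_k\ne\delta_0$, the last sum is at least $cq_t$. Otherwise (A1) gives $v\ge cq_t$.

So for a large constant $C'$, the function $\|\theta\|_2^2+C'n\langle\mu,\theta\rangle$ has drift at least $cq_t$. It is $\mathcal O(n^2)$ up to time $\tau$, which proves the first claim. In particular $\tau<\infty$ almost surely. Markov's inequality and the strong Markov property give $\mathbb P(\sum_{t<\tau}q_t>d(2Cn^2+1))\le2^{-d}$ for integers $d\geq 1$. Thus $\sum_{t<\tau}q_t>n^4$ is negligible. Since $q_t\ge e^{-g_t}/K$, (T) follows.

Call arm $k$ *lagging* in round $t$ if $\theta_{k,t}\le b_t-n^{2/3}$. Then $p_{k,t}\le e^{-n^{2/3}}q_t$. If $\sum_{t<\tau} q_t\le n^4$, the probabilities of lagging arms add up, over all rounds before $\tau$, to at most $\epsilon_n=Kn^4e^{-n^{2/3}}$.

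Let $N$ and $P$ be the running number of pulls and the running total probability of lagging arms. Then $\exp(\lambda N-(e^\lambda-1)P)$ is a supermartingale. Taking $e^\lambda=1/\epsilon_n$ gives $\mathbb P(N>n^{2/3},P\le\epsilon_n)\le e\,\epsilon_n^{n^{2/3}}$, which is negligible.

Define $\mathcal G=\{\sum_{t<\tau}q_t\le n^4,\ N\le n^{2/3}\text{ at time }\tau\}$. On $\mathcal G$, parameters move by $\mathcal O(n^{2/3})$ in total while lagging. If $b_t\ge h$, then $\theta_k\wedge(h-n^{2/3}-\eta)$ can change in round $t$ only if $k$ is lagging. This proves (F). $\square$

*Proof of Lemma 2.* As in [5, 6, 7], we track $e^{-\theta_k}$. By (1), $V_t=\sum_ke^{-\theta_{k,t}}$ has drift at most $C/Z_t\le C$. Outside the box $V_t\ge e^{10n}$, so optional stopping gives the first claim. The second follows from it and Lemma 1, with $n=\log T$.

The zero sum gives $Z_t^{-K}=\prod_kp_{k,t}\le q_t^{K-1}$. By Hölder's inequality, for $t\le T+1$,
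$$\mathbb E[V_t]\le K+CT^{1/K}\Big(\mathbb E\sum_{s\le T}q_s\Big)^{(K-1)/K}=\mathcal O(T^{1/K}\log^2T).$$
Jensen's inequality gives the last claim. $\square$

*Proof of Lemma 3.* Let $\theta^0$ be the start and $t$ the first round with $X_t<n/2$. Let $s\le t$ minimize $\ell_s$. The front stays above $\ell_s$, so (F) gives
$$3n/4\le M(\theta^0,\ell_s)\approx M(\theta_t,\ell_s)\le n/2+K(\ell_t-\ell_s).$$
Hence $\ell_t-\ell_s\ge n/(5K)$ on $\mathcal G$. Up to round $t$ the leader is optimal, so $\ell=\max_{j\notin O}\theta_j$.

For small $a>0$, Lemma 4 with $F=O^c$ shows that $\sum_{j\notin O}e^{a\theta_j}$ is a supermartingale up to round $t$. Fix an integer $h$ and start from the first round with $\ell\le h$. The probability that $\ell$ later reaches $h-1+n/(5K)$ is at most $Ce^{-an/(5K)}$. Sum over the $\mathcal O(n)$ values of $h=\lceil\ell_s\rceil$. $\square$

# B Proof of Proposition 1: traps and relapses

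**Lemma 5** (Steering). *Let $l$ be an arm and $w$ a vector with $w_l=0$ and $\psi_k(w_k,\mu_l)>0$ whenever $w_k\ne0$. There is a constant $G$ such that the following holds for large $n$. Start from $\theta^0$ in the box, and let $\sigma\le\tau$ be a stopping time before which $l$ leads by at least $G$. Let $E$ be the event that, up to time $\sigma$:*

- *the two bounds defining $\mathcal G$ hold, and no lagging arm is pulled;*
- *no coordinate with $w_k\ne0$ moves farther than $G$ from $\theta^0_k$ in the direction opposite to $w_k$.*

*If $\langle w,\theta_\sigma-\theta^0\rangle\le y$ on $E$, then $\mathbb P(E)\ge e^{-y}/2$.*

*Proof.* Define $\mathbb Q$ by multiplying the law of each round $t<\sigma$ by $e^{\langle w,\xi_t\rangle}/\mathbb E_t[e^{\langle w,\xi_t\rangle}]$. For large $G$, Lemma 4 with $F=[K]\setminus\{l\}$ shows that each denominator is at least $1$. Therefore
$$d\mathbb Q/d\mathbb P\le e^{\langle w,\theta_\sigma-\theta^0\rangle}\le e^{Cn}.$$
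So $\sigma$ is $\mathbb Q$-almost surely finite, and negligible events remain negligible under $\mathbb Q$. Pull probabilities change by bounded factors, so a lagging arm is pulled with $\mathbb Q$-probability $o(1)$.

Lemma 4 with $a=-w_k$ shows that $e^{-w_k\theta_k}$ is a $\mathbb Q$-supermartingale. The last condition thus fails for $k$ with $\mathbb Q$-probability at most $e^{-|w_k|G}$. Hence $\mathbb Q(E)\ge1/2$ for large $G$, and the density bound finishes the proof. $\square$

**Lemma 6** (Building a lead). *Let $l$ and $w$ be as in Lemma 5, with $w_k<0$ for all $k\ne l$. From the zero start, with probability at least $\exp(-\frac nK\|w\|_1-o(n))$, SGB reaches a state with $\theta_k\approx-n/K$ for all $k\ne l$. It does so within the box and with lead at most $n+\mathcal O(1)$ throughout.*

*Proof.* We first make $l$ lead by $G'=(K+1)G+1$ in a bounded number of rounds, with probability at least $c$.

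If $\nu_l$ charges $[r_0,1]$ for some $r_0>0$, pull $l$ repeatedly with such rewards. Each pull raises every $\theta_l-\theta_k$ by at least $\eta r_0(1-p_l)$, which is bounded below until the lead is $G'$.

Otherwise $\mu_l\le0$. Then $\psi_k(w_k,\mu_l)>0$ forces every other $\nu_k$ to charge $[-1,-r_0]$, for some $r_0>0$. Pull the highest arm other than $l$ with such a reward, until all these arms are below $-G'$. Only the pulled arm decreases, so all parameters stay above $-G'-\eta$ and hence stay bounded. Each pull raises $\theta_l$ by at least $c$, so this takes a bounded number of rounds.

Now apply Lemma 5, stopping at $\tau$ or when the lead of $l$ leaves $[G,n)$. On $E$ each follower rises by at most $G$. So the leader falls by at most $(K-1)G$, and the lead stays above $G$.

Let $h$ be the lowest front up to time $\sigma$. By (F), all parameters stay above $h-\mathcal O(n^{2/3})$. When the front equals $h$, the lead is therefore $\approx-Kh$. This gives $h\ge-n/K-\mathcal O(n^{2/3})$, so the box is not left and $g_\sigma\ge n$. With the zero sum, these bounds force $\theta_{k,\sigma}\approx-n/K$ for $k\ne l$. Thus $\langle w,\theta_\sigma-\theta^0\rangle\approx\frac nK\|w\|_1$ on $E$. $\square$

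*Proof of Proposition 1.* We construct whichever scenario attains $\eta_c$.

**Trap.** Let $j$ be a suboptimal arm of largest mean. It attains the minimum in $\eta_{\rm trap}$. Apply Lemma 6 with $l=j$, with $w_i=-\lambda_{ij}/\eta-\delta$ for $i\in O$, and with $w_k=-\delta$ for the other followers. Arm $j$ gains a lead $\approx n$ with probability at least $e^{-(\eta_{\rm trap}/\eta+\delta)n-o(n)}$.

**Relapse.** Let $(i,j)$ attain $\eta_{\rm rel}$.

*Step 1.* Apply Lemma 6 with $l=i$ and $w_k=-\delta$ for $k\neq i$. The probability is at least $e^{-\delta n-o(n)}$.

*Step 2.* Apply Lemma 5 with $l=i$, with $w_j=\kappa_j/\eta+\delta$, and with $w_k=-\delta$ for $k\ne i,j$. Stop at $\tau$ or when the lead of $i$ drops below $G$. On $E$, arm $j$ falls by at most $G$ and the other followers rise by at most $G$. By (F), the latter stay $\approx-n/K$.

Hence $\theta_i+\theta_j\approx n-2n/K$ throughout, and the box is not left. At the end $|\theta_i-\theta_j|=\mathcal O(1)$, so $\theta_j$ has risen by $\approx n/2$. The probability is at least $e^{-(\kappa_j/\eta+\delta)n/2-o(n)}$.

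*Step 3.* Since $\lambda_{ij}<\infty$, either $\nu_j$ has positive rewards or $\nu_i$ has negative rewards. While $|\theta_i-\theta_j|$ is bounded, both $p_i$ and $p_j$ are bounded below. So with probability at least $c$, a bounded number of such pulls makes $\theta_j-\theta_i$ exceed any given constant.

*Step 4.* Apply Lemma 5 with $l=j$, with $w_i=-\lambda_{ij}/\eta-\delta$, and with all other coordinates zero. With $G$ the constant for this choice, start from $\theta_j-\theta_i\ge3G+1$. Stop at $\tau$, when the lead of $j$ drops below $G$, or when $\theta_j-\theta_i\ge(1-\delta)n$.

As long as the remaining arms are $\approx-n/K$, we have $\theta_i\ge-n/K+\delta n/2-\mathcal O(n^{2/3})$, so they are lagging. By induction, on $E$ they are never pulled and move by $o(1)$ in total. Since $\theta_i$ rises by at most $G$, the lead stays above $G$, and so it reaches $(1-\delta)n$. The probability is at least $e^{-(\lambda_{ij}/\eta+\delta)n/2-o(n)}$.

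**Conclusion.** In both scenarios a suboptimal arm ends with a lead of at least $x=(1-\delta)n$. The lead never exceeded $n+\mathcal O(n^{2/3})$, so by (T) this took at most $e^{n+o(n)}$ rounds, off a negligible event.

While the lead is at least $x-1$, we have $\mathbb E_t\|\xi_t\|_\infty\le2\eta q_t\le Ce^{-x}$. By Markov's inequality, the lead stays above $x-1$ for $ce^x$ further rounds with probability at least $1/2$. In each of them $\rho_t\ge\Delta_j/2$. $\square$

# C Proof of Proposition 2: no cheaper failure

**Roadmap** Section C.1 assigns to each set of arms a cost of going up and a cost of going down. Section C.2 states the corresponding probability bounds. Section C.3 combines them through a potential.

## C.1 Choice of weights

Put $\bar a_{ij}=(\lambda_{ij}/\eta)\wedge2K$ and $\bar b_j=(\kappa_j/\eta)\wedge2$. Let $\alpha_0=1+\min_{i,j}\{1,\bar a_{ij}/2,\bar b_j\}$, and fix $\alpha<\alpha_0\wedge(\eta_c/\eta)$. For $\gamma_0\in(0,1)$ set
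$$a_{ij}=\gamma_0\bar a_{ij},\qquad\gamma_i=\gamma_0\ \ (i\in O),\qquad\gamma_j=1+\gamma_0\bar b_j\ \ (j\notin O).$$
At $\gamma_0=1$ the following inequalities are strict, so we can fix $\gamma_0<1$ for which they hold for all $i\in O$ and $j\notin O$:
$$\sum_{i'\in O}a_{i'j}\ge K\alpha,\qquad a_{ij}+\gamma_j-1\ge2\alpha,\qquad a_{ij}+\gamma_0\ge\alpha,\qquad\gamma_j\ge\alpha.\tag{5}$$

For a set of arms $S\not\subseteq O$, let $j(S)$ be an arm of largest mean in $S\setminus O$, and define
$$\mathrm{dn}(S)=\sum_{i\in S\cap O}a_{i,j(S)},\qquad\mathrm{up}(S)=\sum_{k\in S}\gamma_k-\gamma_0-1,\qquad f(S)=\big(\alpha|S|-\mathrm{dn}(S)\big)_+.$$
Set $f(S)=0$ for $S\subseteq O$. The first inequality in (5) gives $f([K])=0$.

Call $S$ *mixed* if it meets both $O$ and $O^c$. If $m=1$, the same inequality gives $f=0$ on all mixed sets. In general, apply the second inequality to $j(S)$ and one optimal arm of a mixed set $S$, and the last two to its remaining arms. This gives $\mathrm{up}(S)+\mathrm{dn}(S)\ge\alpha|S|$. Since also $\mathrm{up}(S)>0$,
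$$f(S)\le\mathrm{up}(S)\quad\text{for mixed }S.\tag{6}$$
Finally, let $S_\theta(z)=\{k:\theta_k>z\}$. This set is mixed for $z<\ell(\theta)$.

## C.2 The costs of going down and going up

Fix $\varepsilon\in(0,1)$.

**Lemma 7** (Going down). *Start from $\theta^0$ with a suboptimal leader, and let $h<\ell(\theta^0)$. The probability that the front falls to $h$ or below before $\tau$, with $X\ge\varepsilon n$ throughout, is at most*
$$\exp\Big(-\int_h^{\ell(\theta^0)}\mathrm{dn}(S_{\theta^0}(z))\,dz+o(n)\Big).$$

*Proof.* Split $[h,\ell(\theta^0)]$ into at most $K$ intervals $[z_1,z_2]$, inside each of which $S_{\theta^0}(z)$ is a constant set $S$. Discard those shorter than $n^{3/4}$. For each remaining interval, let $s_2$ and $s_1$ be the first rounds in which the front is at most $z_2$ and at most $z_1+n^{3/4}$ respectively. On $\mathcal G$ and the event of the lemma, (F) gives two facts.

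1. Between $s_2$ and $s_1$, each arm of $S\cap O$ falls by at least $z_2-z_1-o(n)$.
2. During $[s_2,s_1)$, the arms outside $S$ stay below $z_1+\mathcal O(n^{2/3})$. So they have probability $o(1)$, as does $O$.

While the probability bounds in the second fact hold, Lemma 4 applies with $F=O$ and $\bar\mu\le\mu_{j(S)}+o(1)$. It shows that $\exp(-\sum_{i\in S\cap O}a_{i,j(S)}\theta_i)$ is a supermartingale. So, given the past at $s_2$, the two facts hold together with probability at most $e^{-\mathrm{dn}(S)(z_2-z_1)+o(n)}$. The time intervals for different $[z_1,z_2]$ are disjoint and ordered, so these bounds multiply. $\square$

**Lemma 8** (Going up). *Let $m\ge2$. Start from $\theta^0$ with an optimal leader and front at most $h$. For $y>0$, consider the event that some round $t<\tau$ satisfies*
$$X_s\ge\varepsilon n\text{ and }b_s\ge h-1\text{ for all }s\le t,\qquad\ell_t\ge h,\qquad\int_h^{\ell_t}\mathrm{up}(S_{\theta_t}(z))\,dz\ge y.$$
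*Its probability is at most $e^{-y+o(n)}$, uniformly in $h$ and $y$.*

We prove Lemma 8 in Appendix D.

## C.3 The potential

Let $H(\theta)$ solve $M(\theta,H)=2\varepsilon n$, and define
$$\Phi(\theta)=\int_{-\infty}^{H(\theta)}f(S_\theta(z))\,dz.$$
This function is nonnegative and Lipschitz, and $\Phi(0)=0$. If the leader is suboptimal, then $f(S_\theta(z))=\alpha|S_\theta(z)|$ for $z\ge\ell(\theta)$. Therefore
$$\Phi(\theta)\ge\alpha\big(X(\theta)-2\varepsilon n\big).\tag{7}$$

The integral up to a level $h$ is a Lipschitz function of $\theta\wedge h$. Also, $M(\theta,\cdot)$ has slope at most $-1$ where it is positive. Hence
$$\theta'\wedge H(\theta)\approx\theta\wedge H(\theta)\quad\Longrightarrow\quad H(\theta')\approx H(\theta)\ \text{ and }\ \Phi(\theta')\approx\Phi(\theta).\tag{8}$$

Split the time before $\tau$ into alternating phases, beginning with a neutral one. A *neutral phase* lasts until $X\ge2\varepsilon n$. An *excursion* then lasts as long as $X\ge\varepsilon n$. During an excursion the leader stays in one group, and we call the excursion optimal or suboptimal accordingly.

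The *gain* of a neutral phase or a suboptimal excursion is the largest increase of $\Phi$ from its start. The gain of an optimal excursion is the increase of $\Phi$ from its first round to its last, or $0$ if it is cut short by $\tau$. Steps 1–3 show that, given the past at the start of any phase,
$$\mathbb P(\text{gain}\ge y)\le e^{-y+o(n)}\quad\text{uniformly in }y\ge0.\tag{9}$$
Gains are $\mathcal O(n)$, so we may work on $\mathcal G$. Write $\theta^0$ for the first state of the phase, $\theta^1$ for a later one, and $h$ for the lowest front between them.

*Step 1: neutral phases.* Suppose $h<H(\theta^0)$. By (F), in the round where the front equals $h$, the lead is $\approx M(\theta^0,h)\ge2\varepsilon n+H(\theta^0)-h$. But the lead is at most $X\le2\varepsilon n+\mathcal O(1)$. So in all cases $h\ge H(\theta^0)-\mathcal O(n^{2/3})$. By (F) and (8), the gain is $\mathcal O(n^{2/3})$.

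*Step 2: suboptimal excursions.* In an excursion of either kind, $h\ge H(\theta^0)$ gives $\Phi(\theta^1)\approx\Phi(\theta^0)$ by (8). If $h<H(\theta^0)$, then (F) gives $M(\theta^1,h)\approx M(\theta^0,h)\ge2\varepsilon n$, and
$$\Phi(\theta^1)-\Phi(\theta^0)\approx\int_h^{H(\theta^1)\vee h}f(S_{\theta^1}(z))\,dz-\int_h^{H(\theta^0)}f(S_{\theta^0}(z))\,dz.\tag{10}$$
The first integral is at most
$$\alpha\big(M(\theta^1,h)-2\varepsilon n\big)_+\approx\alpha\int_h^{H(\theta^0)}|S_{\theta^0}(z)|\,dz .$$
We have $\alpha|S|-f(S)\le\mathrm{dn}(S)$, and $H(\theta^0)=\ell(\theta^0)+\mathcal O(1)$ at the start of an excursion. So the increase of $\Phi$ is at most $\int_h^{\ell(\theta^0)\vee h}\mathrm{dn}(S_{\theta^0}(z))\,dz+\mathcal O(n^{2/3})$. Lemma 7 gives (9).

*Step 3: optimal excursions.* Let $\theta^1$ be the last state. Then $X(\theta^1)<2\varepsilon n$, so $H(\theta^1)\le\ell(\theta^1)$. By (8) or (10), the gain is at most $\int_h^{\ell(\theta^1)\vee h}f(S_{\theta^1}(z))\,dz+\mathcal O(n^{2/3})$. All sets in this integral are mixed.

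If $m=1$, the integral vanishes. If $m\ge2$, use (6), and apply Lemma 8 from the first round of the excursion in which the front is at most $\lceil h\rceil$. A union bound over the $\mathcal O(n)$ values of $\lceil h\rceil$ gives (9).

*Step 4: the number of phases.* Put $J_t=p_{\star,t}(1-p_{\star,t})$. Both $X_t$ and $X_{t+1}$ are given by the same Lipschitz function of the parameters truncated at $\ell_t+\eta$. Only arms with $\theta_{k,t}\le\ell_t+2\eta$ can change this truncation, and they have $p_{k,t}\le CJ_t$. So $\mathbb E_t|X_{t+1}-X_t|\le CJ_t$ by (1).

The increment of $\theta_{\star,t}=\sum_{i\in O}\theta_{i,t}$ has mean $\eta p_{\star,t}\rho_t\ge cJ_t$ and second moment at most $\eta^2J_t$. Hence, for a small constant $a>0$,
$$\exp\Big(a^2\sum_{s<t}|X_{s+1}-X_s|-a\theta_{\star,t}\Big)$$
is a supermartingale. Since $\theta_\star=\mathcal O(n)$ up to time $\tau$, the total variation of $X$ before $\tau$ is at most $Cn$ with probability at least $1-e^{-2n}$. Each completed phase uses variation at least $\varepsilon n$, so there are then at most $C/\varepsilon+1$ phases.

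*Step 5: conclusion.* By (9), and because gains are $\mathcal O(n)$, the conditional expectation of $e^{\text{gain}}$ is at most $e^{o(n)}$. So the first $C/\varepsilon+1$ gains add up to $y$ or more with probability at most $e^{-y+o(n)}$, and the same holds for each partial sum.

Let $x\ge2\varepsilon n$. A round with a suboptimal leader and $X_t\ge x$ lies in a suboptimal excursion. By (7), the gains up to and including that excursion add up to at least $\alpha(x-2\varepsilon n)-o(n)$. The probability in Proposition 2 is thus at most $e^{-\alpha(x-2\varepsilon n)+o(n)}+e^{-2n}$. This bound is trivial for $x<2\varepsilon n$. Since $\varepsilon$ is arbitrary and $\alpha x\le2n$, the proposition follows. $\square$

# D Proof of Lemma 8: the cost of climbing together

Throughout, $m\ge2$. Let round $t$ last for a time $E_t/Z_t$, where the $E_t$ are independent standard exponentials. In the resulting continuous time $u$, arm $k$ is pulled at rate $e^{\theta_k(u)}$. We stop the process when it leaves the box. No constant below depends on the box.

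Let $W$ be the total variation of $\theta_k\wedge h$ over a fixed time interval of length $v$. It grows only when $\theta_k\le h+\eta$. Its jumps are at most $2\eta z$, where $z=(\mathbb 1(A=k)+p_k)/2\in[0,1]$ has mean $p_k$. By convexity, for $\lambda\ge0$,
$$\mathbb E[e^{\lambda W}]\le\exp\big((e^{2\lambda\eta}-1)\,v\,e^{h+\eta}\big).\tag{11}$$

Apply this at level $h-n^{2/3}$, with $\lambda=n^{2/3}/(2\eta)$. We find that, off a negligible event,
$$\theta\wedge h\text{ is constant up to }\mathcal O(n^{2/3})\text{ on a given interval of length }e^{-h}.\tag{12}$$

## D.1 A single follower

Let $Y_k$ be the Markov process that jumps by $\eta r$, with $r\sim\nu_k$, at rate $e^{Y_k}$, and follows $\dot Y_k=-\eta\mu_\star e^{Y_k}$ between jumps. It is the Lamperti time change [9] of a Lévy process $L$ with bounded jumps and mean $-\eta\Delta_k\le0$. It does not explode, because $\int_0^\infty e^{-L(s)}ds=\infty$. The process started from $y$ has the law of $y+Y_k(e^y\,\cdot)$, where $Y_k$ is started from $0$.

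**Lemma 9.** *Under (A1) and (A2), $\sup_{u\ge0}\mathbb E_y[e^{\gamma_kY_k(u)}]\le Ce^{\gamma_ky}$ for every arm $k$ and every $y$.*

*Proof.* Drop the index $k$, and write $\psi=\psi_k(\cdot,\mu_\star)$ and $d=\eta\mu_\star$. By scaling it suffices to bound $\varphi(u)=\mathbb E_0[e^{\gamma Y(u)}]$. The generator maps $e^{(\gamma-1)y}$ to $\psi(\gamma-1)e^{\gamma y}$.

*Step 1: time averages.* For a suboptimal arm, $\psi(\gamma-1)<0$, so Dynkin's formula gives $\int_0^\infty\varphi\le1/|\psi(\gamma-1)|$. For an optimal arm, $\gamma<1$, and $\psi(\gamma-1)>0$ by (A1) since $m\ge2$. The bounded function $e^{(\gamma-1)y_+}$ then has drift at least $ce^{\gamma y}-C$. In both cases,
$$\sup_{u\ge0}\int_u^{u+1}\varphi\le C.$$

*Step 2: fixed times.* Let $0\le s\le s_0=1\wedge\frac1{2|d|}$. With probability at least $e^{-2}$ there is no jump before time $s$, and then $e^{-Y(s)}=1+ds\in[\frac12,\frac32]$. The Markov property and scaling give
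$$\varphi\big(s+(1+ds)u\big)\ge c\,\varphi(u).$$
As $s$ varies, the argument on the left covers an interval of length $s_0|1+du|$. By Step 1 and scaling, for each $\epsilon>0$,
$$|1+du\,e^y|\ge\epsilon\quad\Longrightarrow\quad\mathbb E_y[e^{\gamma Y(u)}]\le C_\epsilon e^{\gamma y}.\tag{13}$$
This proves the lemma if $\mu_\star\ge0$.

*Step 3: $\mu_\star<0$.* Now $\eta\le1/3$ by (A2), and $\gamma<3$. So $\mathbb P(r\ne0)\ge|\mu_k|\ge|\mu_\star|>\gamma|d|$. Choose $r_0>0$ small enough that
$$\omega:=\mathbb P(|r|\ge r_0)-\gamma|d|-\mathbb E\big[(e^{\gamma\eta r}-1)\mathbb 1(|r|<r_0)\big]>0.$$
Call a jump *large* if $|r|\ge r_0$, and choose $\epsilon\in(0,1)$ with $\frac{1+\epsilon}{1-\epsilon}<e^{\eta r_0}$.

Fix $u$, and let $\sigma$ be the first time $s$ with $|1+d(u-s)e^{Y(s)}|\ge\epsilon$. Then $\sigma\le u$, and $\sigma$ is no later than the first large jump. The process $I(s)=e^{\gamma Y(s)}\mathbb 1(\text{no large jump by time }s)$ has drift $-\omega e^{Y(s)}I(s)$. Hence
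$$\mathbb E_0[I(\sigma)]+\omega\,\mathbb E_0\int_0^\sigma e^{Y(s)}I(s)\,ds\le1.$$
A large jump at time $\sigma$ contributes at most $e^{\gamma\eta}\,\mathbb E_0\int_0^\sigma e^YI\,ds$ to $\mathbb E_0[e^{\gamma Y(\sigma)}]$. So the latter is at most $1+e^{\gamma\eta}/\omega$. Apply (13) at time $\sigma$. $\square$

## D.2 All followers over one block of time

Let $\Gamma=\sum_k\gamma_k$. For a constant $G$, define
$$U_h(\theta)=\exp\Big(\sum_k\gamma_k(\theta_k\wedge h)-\gamma_0h\Big),\qquad\mathcal D_h=\Big\{\theta:\max_k\theta_k\ge G+\big(h\vee\max_{j\notin O}\theta_j\big)\Big\}.$$

**Lemma 10.** *There is $C$ such that, for every large $B$, there is $G$ with the following property. Let $v=e^{-h}-e^{-h-B}$, and let $\zeta$ be the exit time from $\mathcal D_h$ or from the box. For every $h$ and every start,*
$$\mathbb E\big[U_{h+B}(\theta(v))\,\mathbb 1(\zeta>v)\big]\le Ce^{\Gamma\sqrt B}\,U_h(\theta(0)).$$

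*Proof.* The zero sum plays no role here, and translating all parameters only rescales time. So take $h=0$ and $v\in[\frac12,1]$, and stop the process at $\zeta$.

*Step 1: exceptional events.* We have $U_B\le e^{\Gamma B}U_0$. By (11) and Hölder's inequality,
$$\mathbb E\big[\sup_{u\le1}U_0(\theta(u))^2\big]\le C\,U_0(\theta(0))^2.\tag{14}$$
By Cauchy–Schwarz, any event of probability at most $e^{-2\Gamma B}$ contributes at most $CU_0(\theta(0))$. We may discard two such events.

*Step 2: the front comes down quickly.* Let $\sigma$ be the minimum of $\zeta$ and the first time the front $b$ is at most $\sqrt B$. Consider $V=\sum_ke^{-(\theta_k)_+/2}\in[0,K]$ before $\sigma$. By (1), a term with $\theta_k<\eta$ has drift at least $-C$. A term with $\theta_k\ge\eta$ has drift at least
$$e^{\theta_k/2}\Big(\tfrac\eta2(\Delta_k-\rho)+c\,\mathbb E_{\nu_k}[r^2](1-p_k)^2\Big).$$

In $\mathcal D_0$ we have $\rho\le2Ke^{-G}$. A follower has $p_k\le\frac12$, and either $\Delta_k>0$ or, by (A1), $\nu_k\ne\delta_0$. So for large $G$ its drift is at least $ce^{\theta_k/2}$. The drift of the leader $l$ is at least
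$$-Ce^{\theta_l/2}\sum_{j\notin O}e^{\theta_j-\theta_l}\ge-Ce^{-G/2}e^{b/2}.$$
Thus $V$ has drift at least $ce^{\sqrt B/2}$ for large $B$ and $G$. This gives $\mathbb E[\sigma]\le Ce^{-\sqrt B/2}$ from every start. By the Markov property, $\mathbb P(\sigma>\frac12)\le2\exp(-ce^{\sqrt B/2})\le e^{-2\Gamma B}$ for large $B$.

*Step 3: coupling.* On $\{\sigma\le\frac12,\ \sigma<\zeta\}$, restart the clock at $\sigma$, and let $F$ be the set of followers at that time. For $k\in F$, start $Y_k$ from the current $\theta_k$. Drive both by one Poisson measure of intensity $du\,dz\,\nu_k(dr)$ on $z>0$, independently over $k$. Arm $k$ is pulled at atoms with $z\le e^{\theta_k}$, and $Y_k$ jumps at atoms with $z\le e^{Y_k}$. The $Y_k$ are then independent.

By scaling and non-explosion, there is $\Lambda=\Lambda(B)$ such that some $Y_k$ exceeds $\Lambda$ before time $1$ with probability at most $e^{-2\Gamma B}/2$. This holds uniformly over starting points at most $\sqrt B$.

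Run the coupling until time $1$, or $\zeta$, or until some $Y_k>\Lambda$, some $|\theta_k-Y_k|>1$, or some atom is used by only one of the two processes. Until then,
$$\theta_k-Y_k=\mathcal M_k-\eta\int\big(e^{\theta_k}(\mu_\star-\rho)-\mu_\star e^{Y_k}\big)\,du.$$
Here $\mathcal M_k$ is the compensated sum of the terms $-\eta p_kr$. Its variance grows at rate at most $\eta^2Zp_k^2\le\eta^2e^{2\Lambda+2-G}$.

Doob's and Gronwall's inequalities show that the right-hand side has expected supremum at most $C_\Lambda e^{-G/2}$ in absolute value. Unshared atoms arrive at rate $\sum_{k\in F}|e^{\theta_k}-e^{Y_k}|$, so one occurs with probability at most $C_\Lambda e^{-G/2}$. For large $G$, we conclude that $|\theta_k-Y_k|\le1$ until time $1$ or $\zeta$, except with probability at most $e^{-2\Gamma B}$.

*Step 4.* Return to the original clock. The arm outside $F$ is optimal, so off the two exceptional events and on $\{\zeta>v\}$,
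$$U_B(\theta(v))\le e^\Gamma\prod_{k\in F}e^{\gamma_kY_k(v-\sigma)}.$$
By independence and Lemma 9, the conditional expectation of the right-hand side is at most
$$C\prod_{k\in F}e^{\gamma_k\theta_k(\sigma)}\le Ce^{\Gamma\sqrt B}\,U_0(\theta(\sigma)).$$
Now (14) finishes the proof. $\square$

## D.3 Chaining the blocks

*Proof of Lemma 8.* The event is empty unless $y=\mathcal O(n)$, so we may discard negligible events. Let $U^*=\exp(\sum_k\gamma_k\theta^0_k)$, where the sum runs over the initial followers. Since the leader is optimal, $U_{h'}(\theta^0)\le U^*$ for every $h'$.

Let $t$ be a round as in the statement. By (F), $\log U_h(\theta_t)\approx\log U_h(\theta^0)\approx\log U^*$. The definition of $\mathrm{up}$ gives
$$\log U_{\ell_t}(\theta_t)=\log U_h(\theta_t)+\int_h^{\ell_t}\big(\mathrm{up}(S_{\theta_t}(z))+1\big)\,dz\ge\log U^*+y+D-\mathcal O(n^{2/3}),\tag{15}$$
where $D=\lfloor\ell_t-h\rfloor$ takes $\mathcal O(n)$ values.

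Round $t$ starts at the continuous time $u^*=\sum_{s<t}E_s/Z_s\le e^{1-h}\sum_{s<\tau}q_sE_s$. Given the discrete trajectory, on $\mathcal G$ we have $\mathbb E\exp(\frac12\sum_{s<\tau} q_sE_s)\le e^{n^4}$. So $u^*\le Cn^4e^{-h}$ off a negligible event.

Let $\bar u$ be the first multiple of $e^{-h-D}$ exceeding $u^*$. For each $D$ it takes at most $Cn^4e^D$ values. We bound the probability of the event for fixed values of $D$ and $\bar u$.

Fix $B$ and $G$ as in Lemma 10, and define the deterministic levels and times
$$h_l=-\log\bar u+lB,\qquad u_l=\bar u-e^{-h_l}\qquad(l\ge0).$$
Then $u_0=0$ and $h_0\le h+D$. Let $L$ be the last index with $h_L\le h+D$. Then $L=\mathcal O(n/B)$ and $u_L\le u^*<\bar u$.

By (12), $\theta\wedge h_l$ is constant up to $\mathcal O(n^{2/3})$ on $[u_l,\bar u]$, for every $l\le L$. There are only $e^{\mathcal O(n)}$ choices of $(D,\bar u,l)$, so the union of the exceptional events is negligible. This has two consequences.

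First, for $l<L$ and $u\in[u_l,u_{l+1}]$, we have $M(\theta(u),h_l)\approx M(\theta_t,h_l)\ge X_t\ge\varepsilon n$. Also, the leader is optimal and $X(\theta(u))\ge\varepsilon n$. So $\theta(u)\in\mathcal D_{h_l}$ for large $n$.

Second, $\log U_{h_L}(\theta(u_L))\approx\log U_{\ell_t}(\theta_t)$, which (15) bounds from below.

Applying Lemma 10 on the $L$ successive blocks gives
$$\mathbb E\Big[U_{h_L}(\theta(u_L))\,\mathbb 1\big(\theta\text{ stays in the box and in }\mathcal D_{h_l}\text{ on }[u_l,u_{l+1}]\text{ for all }l<L\big)\Big]\le\big(Ce^{\Gamma\sqrt B}\big)^LU^*.$$
By Markov's inequality, the probability for fixed $(D,\bar u)$ is at most $\exp(-y-D+\mathcal O(n/\sqrt B)+o(n))$. The factor $e^{-D}$ pays for the choices of $\bar u$. Summing over $\bar u$ and $D$ leaves $\exp(-y+\mathcal O(n/\sqrt B)+o(n))$. Since $B$ can be arbitrarily large, the lemma follows. $\square$
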